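\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\hu}{\hat\tau}

\title{Generalized Exact Scheduling:\\ Optimality by Completing One Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler that scales its capacity with the workload pays for the resulting
fluctuations. Nakahira, Ferragut, and Wierman showed that, under stationary Poisson
arrivals, \emph{Generalized Exact Scheduling} minimizes among distributed policies the
variance of the service capacity plus linear penalties for unmet demands and extended
deadlines. We give a shorter, self-contained proof in their model, in which jobs are
individually feasible, sojourn times are bounded, and extensions have a positive price.
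The proof lowers the two prices of each job until its cost is a square plus a constant.
This one step covers strict, soft, and heterogeneous requirements, gives the optimal
value as a single expression, and identifies all minimizers. The same inequality gives
long-run optimality for non-stationary Poisson arrivals if the price of extensions is
bounded away from zero or the expected number of arrivals by time $T$ is $o(T^2)$. An
example shows that some such condition is needed.
\end{abstract}

\section{Introduction}

Charging stations and cloud platforms can raise or lower their service capacity as jobs
come and go, but unpredictable capacity is expensive. An operator can reduce the
fluctuations by slowing a job down, leaving part of it unserved, or finishing it late.
In a large system these choices are best made by a \emph{distributed} policy, which sets
the rate of each job from the data of that job alone.

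Nakahira, Ferragut, and Wierman \cite{NFW} found the best such policy for Poisson
arrivals. Suppose a job requests $\sigma$ units of service within time $\tau$, at a
price $\delta$ per unit of unmet demand and $\epsilon$ per unit of deadline extension.
Their policy, Generalized Exact Scheduling, serves it at the constant rate
\begin{equation}\label{eq:c}
c=\min\Big\{\frac{\sigma}{\tau},\ \frac{\delta}{2},\ \sqrt{\epsilon}\Big\}.
\end{equation}
Their main result \cite[Theorem 4]{NFW} says that this policy minimizes the stationary
variance of the capacity plus the expected penalties.\footnote{All numbering in, and
comments on, \cite{NFW} refer to the arXiv version.}

The proof in \cite{NFW} writes the variance as an average over jobs and then solves four
optimization problems in turn. H\"older's inequality settles strict requirements. An
optimization over the delivered service settles soft demands, and another over the
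service duration settles soft deadlines. The joint problem is reduced to the last two
through a cost function with four branches. That reduction takes three comparisons when
$\delta^2/4\le\epsilon$, and the opposite regime is stated to be similar.

\paragraph{Contributions of this paper.}
We keep the averaging over jobs and replace all four optimization problems by one
inequality, displayed in \eqref{eq:square}. By \eqref{eq:c}, the prices satisfy
$\delta\ge 2c$ and $\epsilon\ge c^2$. At the lower prices $2c$ and $c^2$, the cost of
serving the job at any time-varying rate $v$ is exactly
\[
\int (v-c)^2+2c\sigma-c^2\tau,
\]
where the integral runs over the job's stay. Generalized Exact Scheduling makes the
square vanish, and it never pays a price that was lowered. It is therefore optimal.

This proves the stationary theorem in full (Theorem~\ref{thm:main}), including
job-dependent prices. The lower bound needs no distinction between regimes, no
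differentiation, and no prior reduction to constant rates. Theorems 1--3 of \cite{NFW},
whose solutions are ingredients of the original proof, follow by setting prices to
infinity. We also obtain the non-stationary version (Theorem~\ref{thm:nonst}) when
$\epsilon$ is bounded away from zero or the expected number of arrivals grows
subquadratically.

\paragraph{Related work.}
The model, the policy, the optimality theorem, and the reduction to a single job are due
to \cite{NFW} and its preliminary versions \cite{NFWa,NFWb}. We know of no proof of the
theorem by other authors. Ferragut, Paganini, and Wierman \cite{FPW} had earlier computed
the variability of capacity under several specific policies. The variance formula in
Lemma~\ref{lem:var} is a case of Campbell's theorem \cite{Kingman}, and we include its
standard proof.

The single-job problem is close to speed scaling with quadratic power. There,
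$\sigma/\tau$ is the rate assigned by the Average Rate heuristic of Yao, Demers, and
Shenker \cite{YDS}, and $\sqrt\epsilon$ is the critical speed of Irani, Shukla, and Gupta
\cite{ISG} for the power function $v^2+\epsilon$. Critical speeds and rejection penalties
appear together in \cite{CKM}. Our inequality is an instance of the classical method of
weak duality with complementary slackness, which Thang \cite{Thang}, among others, has
applied to energy plus lost value. For strict requirements alone it is the usual proof
of the Cauchy--Schwarz inequality. What we add is the observation that one explicit
certificate handles both penalties in every regime.

\section{Model description}\label{sec:model}

We use the model of \cite{NFW}, except that the marks of a job need not have a density
or be independent of one another.

\textit{Arrival profiles.}
A job has an arrival time $a\ge0$ and a mark $z=(\sigma,\tau,\delta,\epsilon)$, which
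consists of its demand, its sojourn time, and its two prices. Its deadline is $a+\tau$.
For a fixed $b<\infty$, all marks satisfy
\[
0\le\sigma\le\tau\le b,\qquad \tau>0,\qquad \delta\in[0,\infty],\qquad
\epsilon\in(0,\infty].
\]
An infinite price represents a strict requirement, with the convention
$\infty\cdot0=0$.\footnote{The condition $\epsilon>0$ is implicit in \cite{NFW}, where
extended jobs stay for time $\sigma/\sqrt\epsilon$. If $\epsilon=0$ and
$\sigma,\delta>0$, ever slower service brings the cost \eqref{eq:J} arbitrarily close to
zero, and no minimizer exists.} The jobs $(a_k,z_k)$ form a Poisson point process with
intensity measure $\mu$. The expected number $M(t)$ of arrivals in $[0,t]$ is finite for
every $t$.

\textit{Service profiles.}
A distributed policy is a measurable function $v(a,z,s)\in[0,1]$ that gives the rate at
which job $(a,z)$ is served at age $s\ge0$. When the job is fixed we write $v(s)$. The
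service delivered to the job and its actual sojourn time are
\[
\hs=\int_0^\infty v(s)\,ds,\qquad
\hu=\inf\{L\ge\tau:\ v=0\text{ a.e.\ on }(L,\infty)\}.
\]
We require $\hs\le\sigma$. As in \cite[Appendix D]{NFW}, we have $\hu\ge\tau$, so
finishing early earns no reward. The service capacity is
\[
P(t)=\sum_{k:\,a_k\le t}v(a_k,z_k,t-a_k).
\]
This class contains the feedback policies $u(x,y,\delta,\epsilon)$ of \cite{NFW}, where
$x$ is the remaining demand and $y=\tau-s$ is the remaining time, because under such a
policy the trajectory of a job is a function of its mark.

\textit{Design objectives.}
Each job is charged $\delta(\sigma-\hs)$ for unmet demand and $\epsilon(\hu-\tau)$ for
extension. Both charges are booked at its deadline. The goal is to minimize the variance
of $P$ plus the expected charges per unit time.

\section{Maximizing predictability under stationary job arrivals}

In this section we pose the stationary problem (Section~\ref{sec:form}), solve it
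(Section~\ref{sec:soft}), and read off its special cases (Section~\ref{sec:special}).

\subsection{Problem formulation}\label{sec:form}

Let jobs arrive at a constant rate $\Lambda>0$ with independent, identically distributed
marks, and consider policies that do not depend on $a$. The expected charges per unit
time are
\begin{equation}\label{eq:UW}
\E[U]=\Lambda\,\E[\delta(\sigma-\hs)],\qquad \E[W]=\Lambda\,\E[\epsilon(\hu-\tau)],
\end{equation}
where the expectations on the right are over the mark. The stationary variance is
$\var(P)=\lim_{t\to\infty}\var(P(t))$.\footnote{This is also the variance of the
stationary law. If arrivals run over the whole time axis, $P(t)$ has the law of the
capacity used by jobs of age at most $t$. That quantity increases with $t$ to the
stationary capacity, whose mean is at most $\Lambda b$, and monotone convergence applies
to its first two moments.} The problem is
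\begin{equation}\label{eq:problem}
\underset{v}{\text{minimize}}\quad \var(P)+\E[U]+\E[W].
\end{equation}

\subsection{Soft demand and deadline requirements}\label{sec:soft}

Generalized Exact Scheduling is the following policy $v^*$:
\begin{quote}
\emph{Serve each job from its arrival at the constant rate $c$ in \eqref{eq:c}. If
$c=\delta/2$, stop at the deadline. Otherwise, stop when the demand is met.}
\end{quote}
Since $c\le\sigma/\tau\le1$, the policy respects the rate limit, never exceeds the
demand, and has $v^*=c$ throughout $[0,\hu)$. Since $\epsilon>0$, it has $\hu<\infty$.

\begin{theorem}[Nakahira, Ferragut, and Wierman]\label{thm:main}
In the model of Section~\ref{sec:model} with stationary arrivals, Generalized Exact
Scheduling solves \eqref{eq:problem}, and the minimum is
\begin{equation}\label{eq:value}
\Lambda\,\E\big[\,2c\sigma-c^2\tau\,\big].
\end{equation}
The policy is realized by the feedback rule
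\begin{equation}\label{eq:feedback}
u(x,y,\delta,\epsilon)=
\begin{cases}
\min\{x/y,\ \delta/2,\ \sqrt\epsilon\} & \text{if } y>0,\\
\sqrt\epsilon & \text{if } y\le0,\ x>0,\text{ and }\sqrt\epsilon<\delta/2,\\
0 & \text{otherwise},
\end{cases}
\end{equation}
which is therefore optimal among feedback policies.
\end{theorem}

The proof uses one probabilistic fact, which does not depend on stationarity.

\begin{lemma}\label{lem:var}
Every distributed policy satisfies
$\var(P(t))=\int_{a\le t}v(a,z,t-a)^2\,d\mu(a,z)$.
\end{lemma}

\begin{proof}
We may assume $m=M(t)>0$. The number $N$ of arrivals in $[0,t]$ is Poisson with mean and
variance $m$. Given $N$, these jobs are independent with law $\mu/m$ on $\{a\le t\}$. Let
$\xi$ be the rate at time $t$ of one such job. Conditioning on $N$ gives
\[
\var(P(t))=\E[N]\var(\xi)+\var(N)\,\E[\xi]^2=m\,\E[\xi^2].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
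Lemma~\ref{lem:var} gives $\var(P(t))=\Lambda\,\E\int_0^t v(s)^2ds$. Let $t\to\infty$ and
add \eqref{eq:UW}. The objective becomes $\Lambda\,\E[J(v)]$, where
\begin{equation}\label{eq:J}
J(v)=\int_0^{\hu}v(s)^2\,ds+\delta(\sigma-\hs)+\epsilon(\hu-\tau)
\end{equation}
is the cost of one job. Fix the job. If $\hu=\infty$, then $J(v)=\infty$. Otherwise,
$\delta\ge2c$ and $\epsilon\ge c^2$ give
\begin{equation}\label{eq:square}
\boxed{\;
\begin{aligned}
J(v)&\ge\int_0^{\hu}v(s)^2\,ds+2c(\sigma-\hs)+c^2(\hu-\tau)\\
&=\int_0^{\hu}\big(v(s)-c\big)^2\,ds+2c\sigma-c^2\tau\ \ge\ 2c\sigma-c^2\tau .
\end{aligned}\;}
\end{equation}
Both inequalities are equalities for $v^*$. The second is tight because $v^*=c$ on
$[0,\hu)$. The first is tight because $v^*$ leaves demand unmet only if $\delta=2c$, and
extends the deadline only if $c<\delta/2$ and $c<\sigma/\tau$, which forces
$\epsilon=c^2$. This proves optimality and \eqref{eq:value}.

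It remains to check that $v^*$ follows \eqref{eq:feedback}. Before the deadline,
$x/y=(\sigma-cs)/(\tau-s)\ge\sigma/\tau$, with equality if $c=\sigma/\tau$, so the first
line of \eqref{eq:feedback} returns $c$. If demand remains at the deadline, then
$c=\min\{\delta/2,\sqrt\epsilon\}$, and both rules continue to completion, at rate
$\sqrt\epsilon$, exactly when $\sqrt\epsilon<\delta/2$. Finally, \eqref{eq:feedback}
admits no other trajectory: $u$ is nondecreasing in $x$, so the squared difference of two
solutions of $\dot x=-u$ cannot increase.
\end{proof}

\subsection{Strict requirements and other consequences}\label{sec:special}

\textit{Special cases.}
Constant finite prices give Theorem 4 of \cite{NFW}, and job-dependent prices give its
Corollary 1. Since $J(v^*)$ is finite, $v^*$ meets every requirement whose price is
infinite. Hence $\delta=\epsilon=\infty$ gives Exact Scheduling under strict
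requirements, $\epsilon=\infty$ gives the policy for soft demands, and $\delta=\infty$
gives the policy for soft deadlines \cite[Theorems 1, 2, and 3]{NFW}. The optimal values
follow by substitution:
\begin{equation}\label{eq:cases}
2c\sigma-c^2\tau=
\begin{cases}
\sigma^2/\tau & \text{if } \sigma/\tau\le\min\{\delta/2,\sqrt\epsilon\},\\
\delta(\sigma-\delta\tau/4) & \text{if } \sigma/\tau>\delta/2
   \text{ and }\delta/2\le\sqrt\epsilon,\\
2\sqrt\epsilon\,\sigma-\epsilon\tau & \text{if } \sigma/\tau>\sqrt\epsilon
   \text{ and }\sqrt\epsilon<\delta/2 .
\end{cases}
\end{equation}

\textit{All minimizers.}
By \eqref{eq:square}, a policy is optimal if and only if, for almost every mark,
$\hu<\infty$ and
\[
v=c\ \text{ a.e.\ on }[0,\hu],\qquad (\delta-2c)(\sigma-\hs)=0,\qquad
(\epsilon-c^2)(\hu-\tau)=0 .
\]
If $c=0$, this determines $v$. If $c>0$, only $\hu\in[\tau,\sigma/c]$ remains to be
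chosen. It must be $\tau$ when $c<\sqrt\epsilon$, and it must be $\sigma/c$ when
$c<\delta/2$. So the optimal profile is unique up to null sets, except in the tie
$\delta/2=\sqrt\epsilon<\sigma/\tau$, where every $\hu\in[\tau,\sigma/c]$ is optimal.

\textit{Comparison with the printed statement.}
Theorem~\ref{thm:main} differs from the text of \cite[Theorem 4]{NFW} in two details.
First, the optimal value printed there has the comparisons between $\delta/2$ and
$\sqrt\epsilon$ reversed relative to \eqref{eq:cases}. This is a misprint, since it would
assign zero cost to a job with $0<\delta/2<\sigma/\tau<\sqrt\epsilon$. Second,
\eqref{eq:feedback} says explicitly that service ends at the deadline when
$\delta/2\le\sqrt\epsilon$. The feedback formula in \cite{NFW} omits this, but the
accompanying description and the profile in Appendix~E of that paper both specify it.

\section{Maximizing predictability under non-stationary job arrivals}

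Inequality \eqref{eq:square} concerns a single job, so it also applies when the arrival
law changes over time. Let $\mu$ be any intensity allowed in Section~\ref{sec:model}, and
let policies depend on $a$. The cost up to time $T$ is
\[
C_T(v)=\int_0^T\var(P(t))\,dt+
\E\sum_{k:\,a_k+\tau_k\le T}
\big[\delta_k(\sigma_k-\hs_k)+\epsilon_k(\hu_k-\tau_k)\big].
\]

\begin{theorem}\label{thm:nonst}
In the model of Section~\ref{sec:model}, suppose that
\begin{itemize}
\item[(i)] there is $\epsilon_0\in(0,\infty)$ with $\epsilon\ge\epsilon_0$ for all jobs,
or
\item[(ii)] $M(T)=o(T^2)$ as $T\to\infty$.
\end{itemize}
Then Generalized Exact Scheduling minimizes $\limsup_{T\to\infty}C_T(v)/T$ over all
distributed policies.
\end{theorem}

Strict deadlines satisfy (i), so Theorem~\ref{thm:nonst} contains \cite[Theorem 5]{NFW}.
It gives \cite[Corollary 3]{NFW} under either hypothesis, and thus for every bounded
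arrival rate. That corollary is stated without such a hypothesis, but
Appendix~\ref{app:example} shows that it can then fail. Beyond \eqref{eq:square}, the
proof only has to account for jobs still in service at the horizon; see
Appendix~\ref{app:proof}.

\section{Conclusion}

Under stationary Poisson arrivals, the cost of a distributed policy is an average of
single-job costs, and each of these is bounded below by completing one square. The
argument also explains the three terms in \eqref{eq:c}. The bound $2c\sigma-c^2\tau$ is
valid for every $c\ge0$ with $2c\le\delta$ and $c^2\le\epsilon$, and it increases in $c$
up to $\sigma/\tau$. The rate of Generalized Exact Scheduling is the value of $c$ that
gives the best bound.

\appendix

\section{Proof of Theorem~\ref{thm:nonst}}\label{app:proof}

By Lemma~\ref{lem:var} and Tonelli's theorem, $C_T(v)=\int_{a\le T}J_{T-a}(v)\,d\mu$,
where
\[
J_L(v)=\int_0^L v(s)^2\,ds+
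\mathbf 1\{\tau\le L\}\big[\delta(\sigma-\hs)+\epsilon(\hu-\tau)\big].
\]
Put $J^*=2c\sigma-c^2\tau$, and note that $J^*\le\sigma^2/\tau\le b$. Since
$J_L(v^*)\le J(v^*)=J^*$, we have $C_T(v^*)\le\int_{a\le T}J^*d\mu$.

Now let $v$ be any policy and let $L>b$. If $\hu\le L$, then $J_L(v)=J(v)\ge J^*$ by
\eqref{eq:square}. If $\hu>L$, then $J_L(v)\ge\epsilon(L-\tau)$. Under (i), this is at
least $b\ge J^*$ once $L\ge b+b/\epsilon_0$. Without (i), we still have
\[
\epsilon(L-\tau)\ \ge\ c^2(L-\tau)\ =\ J^*-(2c\sigma-c^2L)\ \ge\ J^*-b^2/L .
\]
Fix $\eta>0$. At the horizon $(1+\eta)T$, every job with $a\le T$ has $L\ge\eta T$, and
the remaining jobs contribute nonnegative amounts. Hence, for large $T$,
\[
C_{(1+\eta)T}(v)\ \ge\ \int_{a\le T}J^*\,d\mu-R(T)\ \ge\ C_T(v^*)-R(T),
\]
where $R(T)=0$ under (i) and $R(T)=b^2M(T)/(\eta T)=o(T)$ under (ii). Divide by $T$, take
upper limits, and let $\eta\downarrow0$. \qed

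\section{An example with quadratically many arrivals}\label{app:example}

Let jobs arrive at rate $a$ at times $a\ge2$, with $\sigma=\tau=1$, $\delta=2$, and
$\epsilon=a^{-2}$. Then $M(T)\sim T^2/2$ and $\inf\epsilon=0$, so both hypotheses of
Theorem~\ref{thm:nonst} fail. For $\kappa\ge1/2$, serve each job to completion at rate
$\sqrt\epsilon/\kappa=1/(\kappa a)$. The choice $\kappa=1$ is Generalized Exact
Scheduling. For large $t$, Lemma~\ref{lem:var} gives
\[
\var(P(t))=\int_{t/(1+\kappa)}^{t}\frac{a\,da}{(\kappa a)^2}
=\frac{\log(1+\kappa)}{\kappa^2}.
\]
At time $a+1$, charges accrue at the expected rate $a\cdot a^{-2}(\kappa a-1)$, which
tends to $\kappa$. The long-run average cost is therefore
$\kappa+\kappa^{-2}\log(1+\kappa)$. Its derivative at $\kappa=1$ is $3/2-2\log2>0$, so a
slightly smaller $\kappa$ does strictly better. The same limits hold if the marks have
densities supported within a relative distance $o(1)$ of these values as $a\to\infty$.

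\end{document}
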